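# A Short Proof that the Worst-Case Travel Time of a Path Is NP-Hard to Compute under Time-Varying Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Travel times in a transport network are uncertain, and their distributions change during the day. Botea et al. (2019) proved that one such change makes it NP-hard to compute the worst-case travel time of a given path, when the traveller does not wait and times are written in binary.

This paper gives a simpler proof. As in the original, the reduction is from subset sum, but only the last edge of the path changes its distribution. The arrival time is then given by a two-line formula, which replaces the three mathematical programs and the two auxiliary claims of the original argument. The proof covers the original convention for an edge that is being traversed at the time of the change. It also covers the convention in which the time of entry selects the distribution.

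## 1. Introduction

A traveller with a deadline wants to know how long a chosen route can take. If the edge travel times are independent and their distributions are fixed, the answer is the sum of the largest values of the edges. Real distributions change, however, for example when the rush hour ends. A delay early in a journey can then save time later, and the sum of the largest values need not be attainable.

Botea, Kishimoto, Nikolova, Braghin, Berlingerio, and Daly (2019) showed that this effect makes the problem intractable. Their main complexity result, Theorem 8, establishes that the worst-case travel time of a given path is NP-hard to compute, even with only two time periods. In their reduction, all edges change at the switching time. Where the traveller is at that time depends on the random outcomes, and much of their proof is spent on removing this dependence.

We present a proof of the full theorem in which this issue does not arise. All edges but the last have fixed distributions, and they generate the subset sums. The last edge adds a large delay exactly when the sum does not exceed the target. The worst possible luck is therefore to hit the target. The only outside result we use is the NP-hardness of subset sum, which the original proof also uses.

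Section 2 shows the idea on an example, and Section 3 discusses earlier work. The problem is defined in Section 4. Section 5 contains the proof, a comparison with the original, and a consequence for testing whether a plan is optimal. A summary closes the paper.

## 2. Worst-Case Edges vs Worst-Case Paths

Consider a path with four edges and a departure at time 0. The first three edges take values in $\{0,3\}$, $\{0,5\}$ and $\{0,6\}$, at any time of the day. The fourth edge takes 14 if it is reached by time 8, and 0 if it is reached later. Table 1 lists all outcomes.

| Time of reaching the last edge | 0 | 3 | 5 | 6 | **8** | 9 | 11 | 14 |
|---|---|---|---|---|---|---|---|---|
| Travel time of the last edge | 14 | 14 | 14 | 14 | **14** | 0 | 0 | 0 |
| Arrival time | 14 | 17 | 19 | 20 | **22** | 9 | 11 | 14 |

*Table 1: The eight outcomes of the example. The worst case is in bold.*

A traveller who suffers all three early delays arrives at time 14. The worst case is to be delayed as much as possible while still catching the slow period of the last edge. The arrival time $8+14$ is attained because 8 is the sum of a subset of $\{3,5,6\}$.

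## 3. Related Work

The theorem is due to Botea et al. (2019), whose article extends the conference paper of Botea, Nikolova, and Berlingerio (2013). We know of no proof other than theirs. We keep their choice of subset sum, and their encoding of an integer $a_i$ as an edge that takes 0 or $a_i$.

The other closely related work concerns deterministic time-dependent networks (Orda & Rom, 1990). There, finding an earliest-arrival route is NP-hard if waiting is forbidden and a later departure can lead to an earlier arrival. Zeitz (2023) gives a short proof of this, simplifying an earlier result of Orda and Rom. Sherali, Ozbay, and Subramanian (1998) prove related hardness results.

We borrow from that literature the layout of our reduction: a chain that generates subset sums, followed by one time-dependent edge that tests them. For example, Kleff, Schulz, Wagenblatt, and Zeitz (2020) use pairs of parallel edges and a final edge that opens at a given time. In such reductions, the traveller selects the subset by choosing a route. In ours, the route is given and chance selects the subset. As the arrival time is maximized, a single drop in the travel time of the last edge suffices as the test. We use none of the results of these papers.

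## 4. Defining the Input

The input is a directed graph, a path in it, and a *switching time* $t$. Each edge has a *first* travel time distribution, for the period up to and including $t$, and a *second* one, for the period after $t$. We only need distributions on finitely many non-negative integers, written in binary. Hardness for these implies hardness for any larger class.

The traveller departs at time 0 and does not wait at nodes. Each edge draws one value from each of its two distributions, and all draws are independent. A convention decides which of the two values applies. Suppose that an edge is entered at time $s$ and that its first value is $d$.

- Under the *exit rule*, the first value applies if $s<t$ and $s+d\le t$. Otherwise the second value applies. This is the convention of Botea et al. (2019), who assign to the second period an edge that starts at $t$ or is still in progress at $t$.
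- Under the *entry rule*, the first value applies if $s\le t$. Otherwise the second value applies. This is the usual convention in time-dependent routing.

The *worst-case travel time* of the path is the largest arrival time that has positive probability. As the path is given, it does not matter whether the traveller observes the travel time of an edge before or after traversing it.

In the *subset sum* problem, we are given positive integers $a_1,\dots,a_n$ and $b$ in binary, and we must decide whether $\sum_{i\in I}a_i=b$ for some $I\subseteq\{1,\dots,n\}$. This problem is NP-complete (Karp, 1972; Garey & Johnson, 1979).

## 5. Hardness Results

### 5.1 Worst-Case Travel Time of a Path

**Theorem 1.** *With one switching time, and under either the exit rule or the entry rule, computing the worst-case travel time of a given path is NP-hard. This holds even if only the last edge changes its distribution.*

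*Proof.* Given a subset sum instance $a_1,\dots,a_n,b$, let $M=a_1+\dots+a_n$. Build a path with $n+1$ edges. For $i\le n$, edge $i$ takes 0 or $a_i$, with probability $1/2$ each, in both periods. The last edge takes $M$ in the first period and 0 in the second. Set $t=b+M$ under the exit rule, and $t=b$ under the entry rule. This construction takes polynomial time.

The times $s$ at which the traveller can reach the last edge are exactly the subset sums of $a_1,\dots,a_n$. In particular, $s\le M$. By the choice of $t$, the last edge takes $M$ if $s\le b$, and 0 otherwise. Thus,

$$
\text{arrival time}=
\begin{cases}
s+M & \text{if } s\le b,\\
s & \text{if } s>b.
\end{cases}
$$

This equals $b+M$ if $s=b$, and it is smaller than $b+M$ if $s<b$ or $b<s\le M$. Hence the worst-case travel time is $b+M$ if and only if $b$ is a subset sum. □

Under the exit rule, Theorem 1 gives Theorem 8 of Botea et al. (2019). One could read their statement as requiring that every edge change its distribution at time $t$. To meet this requirement, give the first $n$ edges the probabilities $1/3$ and $2/3$ in the second period. The possible values stay the same, and so does the proof.

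### 5.2 Comparison with the Original Proof

In the original reduction, $t=b$ and every edge drops to 0 in the second period. The travel time then depends on the index $k$ of the last edge that follows its first distribution. The worst case is expressed as a mathematical program over $k$ and a 0–1 vector, with two inequalities that locate the switch. A first claim eliminates $k$ by means of two further programs. A second claim relates the resulting program to subset sum.

In the proof above, the switch can affect only one edge, which is known in advance and is deterministic within each period. Consequently, there is no switching position to track, no program to formulate, and no equivalence of programs to prove.

The new argument also depends less on the convention. Under the entry rule, the original construction with target 2 has worst-case travel time 3 both for the yes-instance $(a_1,a_2)=(1,2)$ and for the no-instance with the single number $a_1=3$. In Theorem 1, passing from one rule to the other only shifts $t$.

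### 5.3 Optimality of a Plan

Botea et al. (2019, Corollary 3) deduce that recognizing an optimal plan is also hard. Their idea of adding a deterministic alternative route applies to our construction as well. Here, a *plan* selects the next edge based on what the traveller has observed so far. It is *optimal* if no plan has a smaller worst-case travel time.

**Corollary 1.** *With one switching time, and under either rule, deciding whether a given plan is optimal is NP-hard, even if only one edge changes its distribution.*

*Proof.* Take the path from the proof of Theorem 1, and add a direct edge from its origin to its destination that always takes $b+M$. The given plan is to use this edge. If $b$ is not a subset sum, the path always takes less than $b+M$, so the given plan is not optimal. If $b$ is a subset sum, then with positive probability both routes take $b+M$. No plan does better on that outcome, so the given plan is optimal. □

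## 6. Summary and Future Work

We have given a short proof that one change of distributions makes the worst-case travel time of a path NP-hard to compute. Confining the change to the last edge reduces the analysis to a formula with two cases.

Like the original, the reduction relies on numbers written in binary, and on the possibility that entering an edge later leads to leaving it earlier. How often this effect matters in real transport networks is an empirical question that we have not studied.
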